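# Nonunique Weak Solutions for Viscous Phase-Field Fracture in Three Dimensions with Small Residual Stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscous, irreversible Ambrosio–Tortorelli model of fracture in a three-dimensional, homogeneous and isotropic body that is controlled by boundary forces. Viscosity is commonly added to this model so that the control determines the state. We show that in three dimensions it can fail to do so. For every sufficiently small residual stiffness, we construct an initial phase-field that is smooth except at one interior point and arbitrarily close in $H^1$ to the intact state. From this datum, the evolution has a continuum of weak solutions for every viscosity and for every control of class $H^1$ in time whose initial value avoids a fixed closed hyperplane. Weak solutions are defined by a one-sided variational inequality and an energy inequality. All the solutions we construct are limits of a uniquely solvable staggered scheme with smooth initial data.

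**Mathematics Subject Classification (2020).** Primary 74R10, 35A02; Secondary 49J40, 35Q74.

**Keywords.** phase-field fracture, viscous regularization, irreversibility, control-to-state map, nonuniqueness.

## 1. Introduction

Hehl, Mohammadi, Neitzel and Wollner [8], continuing [18], analyze the optimal control of phase-field fracture by boundary forces. Their optimality conditions and SQP methods rest on a viscous term. If the viscosity is large, or equivalently the time step is small, this term makes the linearized state equation coercive. Their analysis is planar, and the restriction matters. The strain is only known to lie in $L^p$ for some $p>2$, which suffices in two dimensions but not in three. We ask whether viscosity still makes the state a function of the control in three dimensions.

Without viscosity, softening is known to cause nonuniqueness [4]. Viscous damage evolutions were constructed in [12, 13], with stronger gradient terms in three dimensions, and for planar phase-field fracture in [3]. Uniqueness is known for several related models:

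- a two-field gradient damage model [15];
- damage in viscoelastic solids, as long as a strong solution exists [14];
- the scalar, reversible Ambrosio–Tortorelli flow, under an integrability condition on the gradient [19].

To our knowledge, the question has remained open for the model of [8] in three dimensions.

We answer it in the negative for the time-continuous problem with finite-energy initial data. If the residual stiffness is small enough, there is an initial phase-field with one interior singular point from which a continuum of weak solutions starts. This happens for every viscosity and for every control, of class $H^1$ in time, whose initial value lies outside a hyperplane. The force may be constant in time and arbitrarily small. No corner or notch of the body is involved.

The initial phase-field encodes a self-similar linkage of intact pieces in a fully damaged matrix. Levers amplify the displacement from each scale to the next smaller one, so that at small scales damage is much faster than diffusion. Each scale contains two weak layers in series, which we call fuses. One of them breaks and thereby unloads the other. The outcome at the next smaller scale decides which one breaks. Since there is no smallest scale, both outcomes are possible.

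Several ideas are borrowed. Unbounded solutions of elliptic systems go back to De Giorgi [6] and, in elasticity, to Nečas and Štípl [17]. Stiff linkages in a soft matrix are used in [5, 16]. The principle that an instability repeated at all scales destroys uniqueness is familiar from the Navier–Stokes equations [1, 11]. We also use Widman's hole-filling argument [20].

In Section 2, we describe the model and state the result. Section 3 treats a chain of springs that isolates the instability. In Section 4, we build the initial phase-field and identify the exceptional controls. Section 5 analyzes the damage growth in the individual pieces, and Section 6 completes the proof.

## 2. Problem Setting

### 2.1. Model Problem, Notation and Assumptions

**Assumption 2.1.** $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$. The set $\Gamma$ is nonempty and relatively open, $\Gamma_D$ has positive surface measure, and $\Omega\cup\Gamma$ is Gröger regular. The tensor $\mathbb C$ is constant, isotropic, and positive definite on symmetric matrices.

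Let $V=\{v\in H^1(\Omega;\mathbb R^3): v=0\text{ on }\Gamma_D\}$ and $Q=L^2(\Gamma;\mathbb R^3)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\langle f\rangle_F$ for the mean of $f$ over $F$. The symmetric gradient is $e(u)$, and
$$W(u)=\mathbb Ce(u):e(u),\qquad g(\varphi)=(1-\kappa)\varphi^2+\kappa .$$
For a control $q\in H^1(0,T;Q)$, the energy is
$$\mathcal F(t,u,\varphi)=\frac12\int_\Omega g(\varphi)W(u)-(q(t),u)_Q+\frac\varepsilon2\|\nabla\varphi\|^2+\frac1{2\varepsilon}\|1-\varphi\|^2 .$$
The evolution with viscosity $\eta>0$ consists of the equilibrium equation
$$(g(\varphi)\mathbb Ce(u),e(v))=(q,v)_Q\qquad\forall v\in V \tag{2.1}$$
and the flow rule
$$\eta\dot\varphi+\partial_\varphi\mathcal F+\lambda=0,\qquad\lambda\ge0,\qquad\dot\varphi\le0,\qquad\langle\lambda,\dot\varphi\rangle=0 .$$
One implicit Euler step for this system is the state constraint of problem $(\mathrm{NLP}^{\mathrm{VI}})$ in [8]. We use the weak formulation that goes back to [9]; see also [13, 14].

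**Definition 2.2.** A *weak solution* with initial datum $\varphi_0\in H^1(\Omega;[0,1])$ is a pair
$$u\in C([0,T];V),\qquad\varphi\in H^1(0,T;L^2(\Omega))\cap L^\infty(0,T;H^1(\Omega))$$
with $0\le\varphi\le1$, $\dot\varphi\le0$ and $\varphi(0)=\varphi_0$ that satisfies (2.1) for all $t$ and the following two inequalities. For almost all $t$ and all $0\le\zeta\in H^1\cap L^\infty$,
$$\eta(\dot\varphi,\zeta)+\varepsilon(\nabla\varphi,\nabla\zeta)-\tfrac1\varepsilon(1-\varphi,\zeta)+(1-\kappa)(\varphi W(u),\zeta)\le0 . \tag{2.2}$$
For all $t$,
$$\mathcal F(t,u(t),\varphi(t))+\eta\int_0^t\|\dot\varphi\|^2\le\mathcal F(0,u(0),\varphi_0)-\int_0^t(\dot q,u)_Q . \tag{2.3}$$

### 2.2. The Time-Discrete Problem

Given $\tau>0$, set $q_i=q(i\tau)$, with $q$ extended by a constant beyond $T$. The staggered scheme reads
$$\begin{aligned}&u_i\text{ solves (2.1) for }(\varphi_i,q_i),\\ &\varphi_{i+1}\text{ minimizes }\ \mathcal F(i\tau,u_i,\varphi)+\frac\eta{2\tau}\|\varphi-\varphi_i\|^2\ \text{ over }\varphi\le\varphi_i .\end{aligned}\tag{S$^\tau$}$$
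Both subproblems are strictly convex, and truncation gives $\varphi_{i+1}\ge0$. We identify the iterates with their piecewise constant interpolants on the intervals $[i\tau,(i+1)\tau)$. Testing the optimality condition with $\varphi_i-\varphi_{i+1}$ and using convexity in $\varphi$ yields
$$\mathcal F(i\tau,u_i,\varphi_i)+\frac\eta\tau\sum_{l<i}\|\varphi_{l+1}-\varphi_l\|^2\le\mathcal F(0,u_0,\varphi_0)-\sum_{l<i}(q_{l+1}-q_l,u_l)_Q . \tag{2.4}$$

**Proposition 2.3.** *For fixed $\tau$, each $u_i\in V$ depends continuously on $\varphi_0\in H^1(\Omega;[0,1])$. If $\tau_n\to0$ and $\varphi_{0,n}\to\varphi_0$ in $H^1(\Omega;[0,1])$, then a subsequence of the discrete solutions converges to a weak solution with datum $\varphi_0$. The displacements converge in $V$ at every time.*

*Proof.* By dominated convergence, the solution of (2.1) is a continuous function of $(\varphi,q)\in L^2(\Omega;[0,1])\times Q$. Suppose $\varphi_i^n\to\varphi_i$ in $H^1$. Then $\min(\varphi_{i+1},\varphi_i^n)$ is admissible in the next step and converges to $\varphi_{i+1}$ in $H^1$. Hence the minimizers converge weakly together with their energies, and therefore strongly. The first claim follows by induction.

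Since $g\ge\kappa$, the displacements are bounded in $V$. By (2.4), the piecewise affine interpolants of the phase-field are bounded in $H^1(0,T;L^2)\cap L^\infty(0,T;H^1)$. A subsequence converges in $C([0,T];L^2)$. Thus $u_n(t)\to u(t)$ in $V$ for every $t$, and $W(u_n)\to W(u)$ in $L^1((0,T)\times\Omega)$. The discrete optimality conditions now give (2.2), and (2.4) gives (2.3) by lower semicontinuity. □

### 2.3. The Main Result

**Theorem 2.4.** *Under Assumption 2.1, there is $\kappa_0>0$ with the following property. Let $\kappa\in(0,\kappa_0]$, $x_0\in\Omega$ and $r>0$. Then there exist a closed hyperplane $Q_0\subset Q$, a function*
$$\varphi_*\in C^\infty(\overline\Omega\setminus\{x_0\};[0,1])\cap\bigcap_{s<3}W^{1,s}(\Omega)$$
*with $\varphi_*=1$ for $|x-x_0|\ge r$ and $\|1-\varphi_*\|_{H^1}\le r$, and functions $\varphi_n^\pm\in C^\infty(\overline\Omega;[0,1])$ converging to $\varphi_*$ in $H^1$, such that the following holds for all $\varepsilon,\eta,T>0$ and all $q\in H^1(0,T;Q)$ with $q(0)\notin Q_0$.*

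*(i) There are $k_1\in\mathbb N$, times $t_k\downarrow0$, functions $f_k\in L^2(\Omega;\mathbb R^3)$ and step sizes $\tau_n>0$ such that the solutions of* (S$^\tau$) *with initial data $\varphi_n^\pm$ satisfy*
$$\pm(f_k,u(t_k))\ge1\qquad\text{for all }n>k\ge k_1\text{ and all }\tau\le\tau_n .$$

*(ii) For every $k\ge k_1$ and every $c\in[-1,1]$, there is a weak solution with initial datum $\varphi_*$ and $(f_k,u(t_k))=c$. It is a limit of solutions of* (S$^\tau$) *whose smooth initial data converge to $\varphi_*$ in $H^1$.*

Thus the control-to-state map is multivalued on an open and dense set of controls, on every initial time interval. Statement (i) does not depend on any notion of weak solution. It says that smooth, arbitrarily close initial data lead to discrete displacements that stay a fixed distance apart for all sufficiently small time steps.

The threshold $\kappa_0$ is very small and not explicit. We make no claim about nonuniqueness for continuous initial phase-fields or for those in equilibrium. We also do not claim equality in (2.3).

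### 2.4. Normalization and Auxiliary Results

Let $x_0=0$, let $\mathbf e_i$ be the unit vectors, and set
$$P=\sqrt{(1-\kappa)/\kappa},\qquad\psi=P\varphi,\qquad a=1+\psi^2,\qquad\mathbf E=\mathbf e_3\otimes\mathbf e_3 .$$
After multiplying $\mathcal F$ by $P^2$ and $t,u,q,\mathbb C$ by positive constants, we may assume that $\eta=1$, $\mathbb C\mathbf E:\mathbf E=1$ and
$$\mathcal F=\frac12\int_\Omega aW(u)-(q,u)_Q+\frac\varepsilon2\|\nabla\psi\|^2+\frac1{2\varepsilon}\|P-\psi\|^2 .$$
We call $u$ *$a$-harmonic* if $\operatorname{div}(a\mathbb Ce(u))=0$. Besides Korn's inequality and classical elliptic regularity, we use three published results.

**(R1)** [10] There is $p\in(2,3]$ such that the solution in $V$ of the elasticity system with coefficient $\mathbb C$ and right-hand side in $W_D^{-1,p}$ belongs to $W^{1,p}$.

**(R2)** [2] Let $a$ be smooth and positive on a connected open set. An $a$-harmonic function that vanishes on a nonempty open subset vanishes identically.

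**(R3)** [7] Write $x=(x',x_3)$, and let $[f]$ be the $C^{1/2}$ seminorm with respect to $x'$, taken uniformly in $x_3$. Suppose $\operatorname{div}(\mathbb A\nabla w)=\operatorname{div}G$ in a ball, where $\mathbb A$ is bounded, uniformly positive definite on all matrices, and $[\mathbb A]<\infty$. Then on the concentric ball of half the radius,
$$\|\nabla w\|_\infty+[\nabla w]\le C\big(\|G\|_\infty+[G]+\|w\|\big),$$
with the norms on the right taken over the full ball. The constant depends only on the radius, the ellipticity bounds and $[\mathbb A]$.

Result (R3) applies to $a\mathbb C$ with $a\ge1$. Indeed, adding a small constant multiple of the null Lagrangian $(\operatorname{tr}\nabla w)^2-\operatorname{tr}((\nabla w)^2)$ makes the energy density positive definite and does not change the equation.

## 3. A Chain of Softening Springs

For a large number $\ell$ and $\mu\in[\frac12,1]$, let
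$$\rho=\ell^{-2},\qquad\Lambda=\sqrt{\mu/\rho},\qquad\theta=\Lambda^2/\rho^2=\mu\ell^6,\qquad M=\ell^{50},\qquad T_*=\tfrac{45}2\log\ell .$$
From one cell to the next smaller one, lengths will be multiplied by $\rho$, displacements by $\Lambda$, energies by $\mu$, and damage rates by $\theta$.

In the following model, a node with position $z_j$ is pulled towards $+1$ and $-1$ by two softening springs of stiffness $\alpha_j$ and $\beta_j$. It is weakly coupled to its neighbors:
$$\begin{aligned}(\alpha_j+\beta_j+3+\rho)z_j&=\alpha_j-\beta_j+\Lambda^{-1}(z_{j-1}+\mu z_{j+1})+r_j,\\ \dot\alpha_j=-2\theta^j(1-z_j)^2\alpha_j,&\qquad\dot\beta_j=-2\theta^j(1+z_j)^2\beta_j .\end{aligned}\tag{3.1}$$
The next lemma shows that cell $0$ repeats the decision of cell $1$.

**Lemma 3.1.** *The following holds for large $\ell$, uniformly in $\mu$. Let $z_{-2},\dots,z_2:[0,T_*]\to[-2,2]$ be measurable, and let* (3.1) *hold for $|j|\le1$ with $|r_j|\le\ell^{-2}$. Let all initial values $\alpha_j(0),\beta_j(0)$ equal $M$, except that $\beta_1(0)$ may be $0$. If*
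$$\alpha_1(s)\ge\ell^4/2,\qquad\beta_1(s)\le2\qquad\text{for some }s\le\ell^{-5},$$
*then $z_1\ge\frac12$ on $[s,T_*]$, $\alpha_0(T_*)\ge2\ell^4$ and $\beta_0(T_*)\le\frac12$.*

*Proof.* For $t\ge s$ we have $|1-z_1|\le9/\alpha_1$. While $\alpha_1\ge\ell^4/4$, the function $\log\alpha_1$ therefore decreases in total by at most $C\ell^{6-8}T_*<\log2$. Hence $\alpha_1\ge\ell^4/4$ and $z_1\ge\frac12$ on $[s,T_*]$. Moreover, $\alpha_{-1}$ and $\beta_{-1}$ equal $M(1+O(T_*\ell^{-6}))$, so $|z_{-1}|\le\ell^{-5}$.

Drop the index $0$, and set $f=\Lambda^{-1}(z_{-1}+\mu z_1)+r_0$ and $D=\log(\alpha/\beta)$. Then $|f|\le6/\ell$ at all times, $f\ge1/(5\ell)$ for $t\ge s$, and
$$\dot D=8z,\qquad z=\frac{(\alpha+\beta)\tanh(D/2)+f}{\alpha+\beta+3+\rho}.$$

On $[0,s]$ we have $\alpha+\beta\ge M$. Gronwall's lemma gives $|D(s)|\le Cs/(\ell M)<1/(10\ell M)$. If $t\ge s$ and $D\ge-1/(10\ell M)$, then $z\ge1/(30\ell M)$. So $D$ increases on $[s,T_*]$, and $D(1)\ge1/(10\ell M)$.

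On this interval $0<z\le1$, whence
$$\alpha\ge\tfrac12Me^{-2T_*}=\tfrac12\ell^5\ge2\ell^4 .$$
Consequently $z\ge0.95\tanh(D/2)$ for $t\ge1$, that is, $\frac d{dt}\log\sinh(D/2)\ge3.8$. We obtain $\sinh(D(T_*)/2)\ge c\ell^{-51+85.5}$, and so $\beta(T_*)\le Me^{-D(T_*)}\le C\ell^{-19}$. □

We fix such an $\ell$, large enough that also $2T_*/\theta\le\ell^{-5}$.

## 4. The Initial Phase-Field

### 4.1. A Self-Similar Linkage

Let $B_j=\{|x|<\rho^j\}$, $\mathcal A_j=B_j\setminus\overline B_{j+1}$ and $U=B_0\setminus\overline B_4$. A *body* is a bounded connected open set. Two bodies can be connected by two kinds of *joints*.

- At a *pin*, they coincide locally with two externally tangent balls.
- A *slab* $F$ is a translate of $\{|x'|<r_0\}\times(0,d_F)$, where $r_0$ is small and fixed. The two bodies coincide locally with the cylinders that continue $F$ below and above. The slab belongs to no body.

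Apart from the pins, the closures of different bodies are disjoint.

The cell $S_0$ is a finite union of bodies with closure in $B_0\setminus\overline B_2$. We set $S_j=\rho^jS_0$ and $S=\bigcup_{j\in\mathbb Z}S_j$, and we index dilated bodies and joints in the same way. The cell $S_0$ consists of a frame $G_0$, four sliders $Y_0^+,Y_0^-,Y_0^\Lambda,Z_0$, a lever, and 24 bars. The joints in $\mathcal A_0$ are as follows.

Each slider is tied to $G_0$ by six bars, each with one pin on the slider and one on $G_0$. For three of these bars, the line through the two pins is parallel to $\mathbf e_1$, and the three lines are not coplanar. The other three satisfy the same condition with $\mathbf e_2$.

The lever is pinned to $G_0,Y_0^+,Y_0^-,Y_0^\Lambda$ at the points $\bar x+sl\,\mathbf e_1$ with $s=0,1,-1,\Lambda$, respectively. Here $\bar x$ and $l>0$ are fixed.

Finally, there are five slabs, which depend on a small number $d$:

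| slab | body below | body above | thickness |
|---|---|---|---|
| fuse $F_0^+$ | $Z_0$ | $Y_0^+$ | $d$ |
| fuse $F_0^-$ | $Y_0^-$ | $Z_0$ | $d$ |
| link $F_0^0$ | $Z_{-1}$ | $Z_0$ | $d$ |
| weld | $G_{-1}$ | $G_0$ | $d^2$ |
| weld | $Y_{-1}^\Lambda$ | $Y_0^+$ | $d^2$ |

Such a configuration exists. Place the joints in disjoint small balls in $\mathcal A_0$, and connect the pieces of each body by thin tubes. The tubes of $G_0,Z_0,Y_0^\Lambda$ cross $\partial B_1$ radially, and their dilates enter $\mathcal A_0$ through $\partial B_0$. In three dimensions, all tubes can be chosen disjoint.

Only the upper faces of the slabs depend on $d$. We carry out the construction for $\mu=1$. For $\mu$ near $1$, we move the pin with $s=\Lambda$ by a diffeomorphism that is close to the identity and is a translation near this pin. The constants in this subsection are therefore uniform in $d$ and in $\mu$ near $1$.

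Fix balls inside $G_0$, $Y_0^+$ and $Z_0$ that lie in $\mathcal A_0$, away from the joints. Let $R$ be the $L^2$ projection of $u$ onto the rigid motions on the first ball. Let $y_0(u)$ and $z_0(u)$ be the means of $(u-R)\cdot\mathbf e_3$ over the other two. We define
$$y_j(u)=y_0\big(\Lambda^{-j}u(\rho^j\,\cdot)\big),\qquad z_j(u)=z_0\big(\Lambda^{-j}u(\rho^j\,\cdot)\big).$$

A family $\mathbf R=(R_A)$ of infinitesimal rigid motions, one for each body $A$, is *compatible* if the two motions agree at every pin. For a slab $F$, let $J_F$ be the motion above minus the motion below. We use any fixed norm $|\cdot|$ on rigid motions.

The $i$-th component of a rigid motion is constant along lines parallel to $\mathbf e_i$. Hence the bars force each slider to translate vertically relative to its frame. Because of the lever, in a compatible family
$$Y_j^+,\ Y_j^-,\ Y_j^\Lambda,\ Z_j\quad\text{move relative to }G_j\text{ by}\quad\Lambda^j\,(y_j,\,-y_j,\,\Lambda y_j,\,z_j)\,\mathbf e_3 . \tag{4.1}$$
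Conversely, all values of $y_j$ and $z_j$ are realized by suitable rotations of the bars and the lever.

**Lemma 4.1.** *Let $v\in H^1(U;\mathbb R^3)$ satisfy $e(v)=0$ on $S\cap U$. Then its motions on the bodies of $S_0\cup S_1\cup S_2$ are compatible. Summing over these bodies and the slabs between them,*
$$\sum_A|R_A-R_{G_0}|^2+\sum_Fd_F^{-1}|J_F|^2\le C\int_UW(v). \tag{4.2}$$
*For the fuses and links among these slabs, with $\odot$ the symmetrized tensor product,*
$$\big|\langle e(v)\rangle_F-d_F^{-1}\langle J_F\rangle_F\odot\mathbf e_3\big|^2\le C\int_UW(v). \tag{4.3}$$

*Proof.* At distance $s$ from a pin, the gap has width $O(s^2)$. A mismatch at the pin would give $\int|\nabla v|^2\ge c\int_0s^{-2}s\,ds=\infty$. The bound on the first sum in (4.2) follows from Korn's inequality on $U$.

For a slab $F$, subtract the lower motion from $v$. Then $\|\nabla v\|^2_{L^2(U)}\le C\int_UW(v)$, and integration in $x_3$ bounds $d_F^{-1}|J_F|^2$. The same integration gives $\langle\partial_3v\rangle_F=d_F^{-1}\langle J_F\rangle_F+O(|J_F|)$ and $\|v\|_{L^2(F)}\le d_F\|\nabla v\|$. For $i=1,2$, integrate by parts with a cutoff that varies within distance $d_F$ of the rim of $F$. This yields $|\int_F\partial_iv|\le Cd_F\|\nabla v\|$, and (4.3) follows. □

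We also need to extend compatible families to displacement fields. Choose a dilation-invariant partition of unity $(\zeta_A)$ on $\mathbb R^3\setminus\{0\}$ with these properties:

- $\zeta_A=1$ on $A$, and $\zeta_A=0$ outside $B_j\setminus\overline B_{j+2}$ if $A\subset S_j$.
- Near a joint of $A$ and $\tilde A$, only $\zeta_A$ and $\zeta_{\tilde A}$ are nonzero, and $\zeta_A=\operatorname{dist}(\cdot,\tilde A)/(\operatorname{dist}(\cdot,A)+\operatorname{dist}(\cdot,\tilde A))$.
- Elsewhere in $\mathcal A_0$, the $\zeta_A$ are uniformly Lipschitz.

Put $\mathcal E\mathbf R=\sum\zeta_AR_A$. Then $e(\mathcal E\mathbf R)=\sum\nabla\zeta_A\odot(R_A-R)$ for every rigid motion $R$.

At distance $s$ from a pin, $|\nabla\zeta_A|\le Cs^{-2}$ and the two motions differ by $O(s)$. So the gradient of $\mathcal E\mathbf R$ is square integrable there. In a slab, $\zeta_A$ is affine in $x_3$. Just outside it, $|\nabla\zeta_A|\le C/(d_F+s)$, where $s$ is the distance to the rim. Hence, for $j=0,1,2$,
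$$\int_{\mathcal A_j}W(\mathcal E\mathbf R)\le C\sum_{A\subset S_{j-1}\cup S_j}|R_A-R|^2+C\sum_{F\subset\mathcal A_j}d_F^{-1}|J_F|^2 . \tag{4.4}$$
If the slabs are omitted from the integral, then $d_F^{-1}$ can be replaced by $|\log d|$.

Let $\Phi$ be the extension of a self-similar compatible family with all frames at rest, $y_j=1$ and $z_j=0$. It satisfies $\Phi(\rho x)=\Lambda\Phi(x)$ and has no jump at the welds. Since $\Lambda^2\rho=\mu$, for $\mu<1$ we get
$$\Phi\in H^1(B_0),\qquad\int_{B_0}W(\Phi)\le\frac C{(1-\mu)d}. \tag{4.5}$$

### 4.2. Choice of the Parameters

Let $\phi\in C_c^\infty(\{|x'|<1\}\times(0,1);[0,1])$. Transport it to the fuses $F_0^\pm$ by translation and stretching of the axes, and call the results $\phi^\pm$.

Given $\delta>0$, choose a smooth connected *core* $A'\Subset A$ in each body of $S_0$, such that the dilated cores cover $S\cap U$ up to measure $\delta/2$. Let $\chi_A\in C_c^\infty(A;[0,1])$ be the function from Lemma 5.1 below, which equals $1$ on $A'$. For $P\ge\sqrt M$, we define
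$$\psi_*(x)=P\chi_\infty(\rho^{-j_0}x)+\sum_{j\ge j_0}\psi^\circ(\rho^{-j}x),\qquad\psi^\circ=P\sum_{A\subset S_0}\chi_A+\sqrt M(\phi^++\phi^-). \tag{4.6}$$
Here $\chi_\infty$ is a smooth cutoff that vanishes for $|x|\le2$ and equals $1$ for $|x|\ge3$.

Set $a_*=1+\psi_*^2$ and $\varphi_*=\psi_*/P$. The function $|x||\nabla\varphi_*|$ is bounded independently of $j_0$. Thus, for large $j_0$, $\varphi_*$ has the regularity and smallness stated in Theorem 2.4.

The number $\mu<1$ is fixed in Lemma 4.2. The remaining parameters are chosen in the following order, each depending on the earlier ones:

1. a large integer $m$;
2. the profile $\phi$, with $\|1-\phi\|_{L^1}$ small;
3. a small $d$;
4. a small $\delta$, and the cores;
5. any sufficiently large $P$, which defines $\kappa_0$;
6. once $j_0,\varepsilon,T,q$ are given, a large $k_1$.

From now on, $C$ depends only on $\mathbb C$, $\ell$ and $\mu$, and subscripts indicate further dependence. For fixed $m$, we write $o(1)$ for a quantity that can be made arbitrarily small by choices 2–6. Choice 6 is used only from Section 5.2 on.

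Let $a=1+\psi^2$ with $0\le\psi\le\psi_*$, and let $j>j_0$. Note that $a\le1+M$ in $B_j\setminus S$. We define
$$N_j(u)^2=d\mu^{-j}\int_{B_j}aW(u),$$
so that $N_{j+1}\le2N_j$. We call $a$ *stiff at level $j$* if $\int_{S\cap U}a(\rho^jx)^{-1}dx\le\delta$. For large $P$, the coefficient $a_*$ is stiff at all levels $j>j_0$. The substitution $u\mapsto\Lambda^{-j}u(\rho^j\cdot)$ reduces statements at level $j$ to level $0$.

If $a$ is stiff at level $0$, then for each $u\in H^1(U)$ there is $v$ with
$$e(v)=0\text{ on }S\cap U,\qquad\int_UW(v)\le\int_UaW(u),\qquad\|u-v\|_{L^2(U)}^2\le\omega_d(\delta)\int_UaW(u). \tag{4.7}$$
Here $\omega_d(\delta)\to0$ as $\delta\to0$ for fixed $d$. To see this, take a sequence with $\delta\to0$ and unit energy. Then $\|e(u)\|_{L^1(S\cap U)}\le C\sqrt\delta$. Modulo rigid motions, a subsequence converges weakly in $H^1$ and strongly in $L^2$, and its limit serves as $v$.

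**Lemma 4.2.** *If $\mu<1$ is close enough to $1$, there is $\vartheta<1$ such that the following holds whenever $a$ is stiff at level $j$. Every $u\in H^1(B_j)$ satisfies*
$$|y_j(u)|+|z_j(u)|\le CN_j(u),\qquad|y_{j+1}(u)-y_j(u)|\le o(1)N_j(u). \tag{4.8}$$
*If $u$ is $a$-harmonic in $B_j$, then*
$$N_{j+4}(u)\le\vartheta N_j(u)+C|y_j(u)|. \tag{4.9}$$

*Proof.* Let $j=0$ and take $v$ from (4.7). By (4.1), and (4.2) at the fuses, $|y_0(v)|+|z_0(v)|\le CN_0(u)$. At the welds, (4.2) gives $|y_1(v)-y_0(v)|\le C\sqrt d\,N_0(u)$. Since these functionals are continuous on $L^2(U)$, (4.8) follows.

For (4.9), we construct a competitor. Let $\mathbf R$ consist of the motions of $v$ on $S_0\cup S_1$ and of the motions of $R_{G_1}+y_1(v)\Phi$ on all smaller cells. This family is compatible and has no jump at the welds in $B_2$. Set
$$\hat v=v\ \text{ in }\mathcal A_0,\qquad\hat v=\mathcal E\mathbf R+\chi_1(v-\mathcal E\mathbf R)\ \text{ in }B_1,$$
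where $\chi_1$ is a fixed cutoff equal to $1$ near $\partial B_1$ and to $0$ near $\overline B_2$. Since $v=\mathcal E\mathbf R$ on $S\cap\mathcal A_1$, we have $e(\hat v)=0$ on $S$. By (4.2), (4.4) and Korn's inequality, the energy of $\hat v$ outside $B_3$ is at most a constant times $\int_UW(v)$. This constant is uniform in $\mu$. In $B_3$, we have $\hat v=R_{G_1}+y_1(v)\Phi$.

Different cells have disjoint closures. So there is a smooth cutoff $\chi_2$, depending on $d$, equal to $1$ near $\partial B_0\cup\overline S_{-1}$ and to $0$ near $\overline B_1\cup\overline S_0$. On the support of $\nabla\chi_2$ we have $a\le1+M$.

The function $\hat v+\chi_2(u-v)$ has the boundary values of $u$. For small $\delta$, minimality of $u$ together with (4.5) and (4.7) gives
$$N_0^2\le C_1(N_0^2-\mu^4N_4^2)+Cy_1(v)^2,$$
where $C_1\ge1$ does not depend on $\mu$. As $|y_1(v)|\le|y_0(u)|+o(1)N_0$, it follows that
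$$\mu^4N_4^2\le\Big(1-\frac1{2C_1}\Big)N_0^2+Cy_0(u)^2 .$$
It suffices to take $\mu^4>1-1/(2C_1)$. □

We fix $\mu$ as in Lemma 4.2, and so close to $1$ that, with $p$ from (R1),
$$\rho\le\rho^{3(p-2)/p}<\mu^2 . \tag{4.10}$$

### 4.3. The Initial Displacement

For $q\in Q$, let $u_q\in V$ be the equilibrium with coefficient $a_*$.

**Proposition 4.3.** *There is a closed hyperplane $Q_0\subset Q$ with the following property. For each $q\notin Q_0$ there is $k_0$ such that, for all $j\ge k_0$,*
$$y_j(u_q)\ne0,\qquad N_j(u_q)\le C|y_j(u_q)|,\qquad y_{j+1}(u_q)=(1+o(1))\,y_j(u_q). \tag{4.11}$$

*Proof.* Fix $\vartheta<\vartheta_1<\vartheta_2<1$ and a large constant $K$. Let $j_1=j_0+2$. For $j\in j_1+4\mathbb N_0$, consider the condition
$$N_j<K|y_j|. \tag{C$_j$}$$
If (C$_j$) holds, then (4.8) and (4.9) imply (C$_{j+4}$) and $|y_{j+4}|\ge\vartheta_2|y_j|$. If it fails, then $N_{j+4}\le\vartheta_1N_j$.

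Let $Q_0$ be the set of $q$ for which $u_q$ satisfies none of these conditions. It is closed, and (4.11) holds on its complement. Since $|y_j|\le CN_j$, the alternative above shows that
$$Q_0=\{q:\ \sup_i\vartheta_1^{-i}N_{j_1+4i}(u_q)<\infty\}.$$
Hence $Q_0$ is a linear subspace.

For each $j$, any two-dimensional subspace of $Q$ contains a unit vector with $y_j(u_q)=0$. This vector violates (C$_j$) and therefore all earlier conditions. Its limit points as $j\to\infty$ belong to $Q_0$. So $Q_0$ has codimension at most one.

It remains to show that $Q_0\ne Q$. Minimize $N_{j_1-1}(w)$ over $H^1(B_{j_1-1})$ subject to $y_{j_1-1}(w)=1$. Comparison with $\Phi$ gives $N_{j_1-1}(w)\le C$. The minimizer is $a_*$-harmonic in $B=B_{j_1}$, and by (4.8) it satisfies (C$_{j_1}$) if $K$ is large. This condition is open. So it is enough to prove that the restrictions $u_q|_B$ are dense among the $a_*$-harmonic functions in $H^1(B)$.

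Let $f\in H^1(B)^*$ annihilate all these restrictions. Let $v\in V$ solve $(a_*\mathbb Ce(v),e(\zeta))=f(\zeta|_B)$ for all $\zeta\in V$. Then $(q,v)_Q=0$ for all $q$, so $v$ has zero trace and zero traction on $\Gamma$. Extending $v$ by zero across $\Gamma$ and applying (R2) gives $v=0$ in $\Omega\setminus B$. Thus $v\in H_0^1(B)$, and $f$ annihilates every $a_*$-harmonic function. □

## 5. Local Analysis of the Damage Growth

### 5.1. The Bodies

We will measure the effect of damage by the increase in compliance, $b=a^{-1}-a_*^{-1}$. For $0\le\psi\le\psi_*$,
$$0\le b\le\min\{1,|\psi-\psi_*|\},\qquad b\le CP^{-1}|\psi-\psi_*|\ \text{ where }\psi_*=P. \tag{5.1}$$
For the last bound, distinguish the cases $\psi\ge P/2$ and $\psi<P/2$.

**Lemma 5.1.** *Let $A'\Subset A$ be a core. There is $C_A$ such that, for every large $P$, one can choose $\chi_A\in C_c^\infty(A;[0,1])$ with $\chi_A=1$ on $A'$ and the following property. If $\psi_*=P\chi_A$, $0\le\psi\le\psi_*$, and $u$ is $a_*$-harmonic in $A$, then*
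$$\int_Ab\,a_*^2W(u)\le C_A\min\{1,P^{-1}\|\psi-\psi_*\|_{L^2(A)}\}\int_Aa_*W(u).$$

*Proof.* Normalize the last integral to $1$. Let $\chi_A$ be a function of the distance to $A'$ that drops to zero in a layer $A^w$ of width $w$. Fix a smooth tubular neighborhood $A''\Subset A$ of $\overline{A'}$.

In normal coordinates along $\partial A'$, (R3) bounds $|e(u)|$ on $A'\cup A^w$ by a constant that depends on $P$ but not on $w$. In particular, $\|a_*^2W(u)\|_{L^2(A^w)}\le P^{-1}$ for small $w$.

Let $u^\sharp$ solve the problem in $A''$ with coefficient $1+P^21_{A'}$ and the boundary values of $u$. Its energy is at most $1$. By the energy estimate for $u-u^\sharp$ and the uniform strain bounds, $\|e(u-u^\sharp)\|_{L^4(A')}\to0$ as $w\to0$, uniformly in $u$.

The function $u^\sharp$ is smooth up to $\partial A'$ from either side. Subtract its projection onto the rigid motions on $A'$, and let $O$ be a fixed outer collar of $\partial A'$. The classical estimates for the traction problem in $A'$ and the Dirichlet problem outside give
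$$(1+P^2)\|u^\sharp\|_{H^2(A')}\le C_A\|u^\sharp\|_{H^2(O)}\le C_A\big(\|u^\sharp\|_{H^2(A')}+1\big).$$
For large $P$, the left-hand side is therefore bounded independently of $P$. Since $H^1\subset L^4$, we obtain $\|a_*^2W(u)\|_{L^2(A')}\le C_A$ for small $w$. The Cauchy–Schwarz inequality and (5.1) finish the proof. □

### 5.2. The Fuses

We now show that a fuse behaves like one of the springs in (3.1).

**Lemma 5.2.** *Let $(u,\psi)$ solve* (S$^\tau$) *with $0\le\psi_0\le\psi_*$, and with $\psi_0=\psi_*$ on $F=F_j^\pm$. For $Y\ne0$, set $t^\circ=d^2\theta^{-j}Y^{-2}$. Assume that, up to a time $\bar t\le C_mt^\circ$, the coefficient is stiff at level $j$ and $N_j(u)\le C_m|Y|$. Assume also that*
$$\nu=\frac{\varepsilon t^\circ}{(d\rho^j)^2},\qquad\nu'=\frac{t^\circ}\varepsilon,\qquad\frac\tau{t^\circ}$$
*tend to zero under choice 6. Define*
$$\xi=\frac{y_j(u)\mp z_j(u)}Y,\qquad s(t)=M\exp\Big(-\frac2{t^\circ}\int_0^t\xi^2\Big).$$
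*Then, for $t\le\bar t$,*
$$\langle\psi^2\rangle_F=s+o(1),\qquad\langle\psi^2\mathbb Ce(u):\mathbf E\rangle_F=\frac{\Lambda^jY}{d\rho^j}\big(s\xi+o(1)\big), \tag{5.2}$$
$$t^\circ W(u)\le C\xi^2+o(1)\quad\text{on }F\cap\operatorname{supp}\psi_* . \tag{5.3}$$
*At $t=0$, no condition on $\nu$, $\nu'$ or $\tau$ is needed.*

*Proof.* Measure lengths in units of $d\rho^j$, displacements in units of $\Lambda^jY$, and time in units of $t^\circ$. The fuse becomes $\Sigma=\{|x'|<L\}\times(0,1)$ with $L=r_0/d$. For some $c>0$ depending on $\phi$, the restrictions of all $\psi_i$ to $\Sigma$ have compact support in
$$\Sigma'=\{|x'|<(1-c)L\}\times(c,1-c).$$
We extend these restrictions by zero. In Steps 1–3, constants may depend on $m$ and $\phi$. By (4.8), $\xi$ is bounded.

*Step 1: The applied strain is almost uniform.* Let $w\in H^1(\Sigma)$ vanish on both faces and solve $\operatorname{div}(\tilde a\mathbb Ce(w))=\operatorname{div}G$, where $1\le\tilde a\le1+M$. For a small $\gamma>0$ and all $\bar x\in\Sigma'$,
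$$\int_{\Sigma\cap\{|x'-\bar x'|<1\}}\big(|w|^2+|\nabla w|^2\big)\le C\int_\Sigma e^{-2\gamma|x'-\bar x'|}|G|^2+Ce^{-2\gamma cL}\|\nabla w\|^2 . \tag{5.4}$$
To prove this, test with $\zeta^2w$, where $\zeta=(e^{-\gamma|x'-\bar x'|}-e^{-\gamma cL})^+$. Then use Korn's inequality in $H_0^1$ and Poincaré's inequality in $x_3$.

Take $v$ from (4.7), and subtract the motion of the lower body from $u$ and $v$. Their gradients have norm at most $CL$ in $L^2(\Sigma)$. Let $h$ and $h_v$ solve the system with constant coefficient $\mathbb C$ in $\Sigma$, with the boundary values of $u$ and $v$, respectively.

By (4.1), $h_v-\xi(v)x_3\mathbf e_3$ vanishes on both faces. By (5.4) and interior regularity, it is exponentially small in $C^2(\overline{\Sigma'})$. For fixed $d$, the map $u\mapsto h$ is compact from $H^1$ into $C^2(\overline{\Sigma'})$. Thus (4.7) gives
$$\|e(h)-\xi\mathbf E\|_{C^1(\overline{\Sigma'})}=o(1). \tag{5.5}$$

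*Step 2: The strain is that of a laminate.* Suppose that $\psi$ is Hölder continuous and $[\psi]\le1$. Put
$$\mathcal L(\psi)=a^{-1}\Big/\int_0^1a^{-1}\,dx_3 .$$
For $\bar x\in\Sigma'$, let $\bar a=a(\bar x',x_3)$ and $\bar u=\xi\mathbf e_3\int_0^{x_3}\mathcal L(\psi)(\bar x',\sigma)\,d\sigma$. Then $\bar a\,e(\bar u)$ is constant. The function $w=u-h-\bar u+\xi x_3\mathbf e_3$ vanishes on both faces and solves $\operatorname{div}(a\mathbb Ce(w))=\operatorname{div}G$ with
$$G=-\psi^2\mathbb C(e(h)-\xi\mathbf E)-(a-\bar a)\mathbb Ce(\bar u).$$
By (5.5), $|G|\le C[\psi]|x'-\bar x'|^{1/2}+o(1)$ and $[G]\le C[\psi]+o(1)$. Apply (5.4), and then (R3) on the ball of radius $c$ about $\bar x$. As $\bar x$ is arbitrary and $[\mathcal L(\psi)]\le C[\psi]$, we obtain
$$\|e(u)-\xi\mathcal L(\psi)\mathbf E\|_{L^\infty(\Sigma')}+[e(u)]_{\Sigma'}\le C[\psi]+o(1). \tag{5.6}$$

*Step 3: The laminate structure persists.* For all bounded $\zeta\in H^1(\mathbb R^3)$ with compact support and $\psi_{i+1}+\zeta\le\psi_i$, the phase-field step satisfies
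$$\begin{gathered}\tau\nu(\nabla\psi_{i+1},\nabla\zeta)+(\psi_{i+1}-\psi_i-\tau f_i,\zeta)\ge0,\\ f_i=\nu'(P-\psi_{i+1})-W(u_i)\psi_{i+1}.\end{gathered} \tag{5.7}$$
The extension by zero does no harm, because $\zeta\le0\le f_i$ outside $\Sigma'$.

Any second triple that satisfies the inequality in (5.7) obeys
$$\|\psi_{i+1}-\tilde\psi_{i+1}\|_\infty\le\|\psi_i-\tilde\psi_i\|_\infty+\tau\|f_i-\tilde f_i\|_\infty . \tag{5.8}$$
Indeed, let $\varrho$ be the right-hand side. Test the two inequalities with $\mp(\psi_{i+1}-\tilde\psi_{i+1}-\varrho)^+$, add them, and then exchange the roles.

We apply (5.8) to translates. Arbitrary translations and Schauder theory show inductively that $\psi_i$ is Hölder continuous. Horizontal translations and (5.6) give
$$[\psi_{i+1}]\le(1+C\tau)[\psi_i]+\tau\,o(1)$$
as long as $[\psi_i]\le1$. Since $[\psi_0]\le CL^{-1/2}$, it follows that $[\psi_i]=o(1)$ up to the final time. The right-hand side of (5.6) is therefore $o(1)$. This proves (5.3), because $\mathcal L\le1+M$.

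Now define $\tilde\psi_0=\psi_0$ and $\tilde\psi_{i+1}=\tilde\psi_i\exp(-\tau\xi_i^2\mathcal L(\tilde\psi_i)^2)$. Differentiating twice and using Gronwall's lemma bounds these functions in $C^2$, uniformly in $\tau$. They satisfy the inequality in (5.7) with
$$\tilde f_i=\frac{\tilde\psi_{i+1}-\tilde\psi_i}\tau-\nu\Delta\tilde\psi_{i+1}=-\xi_i^2\mathcal L(\tilde\psi_i)^2\tilde\psi_{i+1}+o(1).$$
By (5.6), $f_i$ has the same form with $\psi$ in place of $\tilde\psi$. Hence (5.8) gives $\|\psi_i-\tilde\psi_i\|_\infty=o(1)$.

*Step 4: Removal of the profile.* The constants $c_i=\sqrt{s(i\tau)}$ solve the same recursion as $\tilde\psi_i$, since $\mathcal L(c_i)=1$. Moreover,
$$|\mathcal L(\tilde\psi_i)-1|\le C\Big(|\tilde\psi_i-c_i|+\int_0^1|\tilde\psi_i-c_i|\,dx_3\Big).$$
Gronwall's lemma gives $\langle|\tilde\psi_i-c_i|\rangle_\Sigma\le C_m\|1-\phi\|_{L^1}$, with a constant independent of $\phi$. Together with Step 3 and (5.6), this proves (5.2). □

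## 6. Proof of Nonuniqueness

Let $q(0)\notin Q_0$, $u_*=u_{q(0)}$ and $y_j^*=y_j(u_*)$. For $j\ge k_0$, the energy, fuse volume and time scale of cell $j$ are, up to constants,
$$E_j=\frac{\mu^j(y_j^*)^2}d,\qquad V_j=d\rho^{3j},\qquad t_j=\frac{V_j}{E_j}=\frac{d^2}{\theta^j(y_j^*)^2}.$$
By (4.10) and (4.11),
$$\mu^2\le\frac{E_{j+1}}{E_j}\le\sqrt\mu,\qquad\frac{t_{j+1}}{t_j}\le\frac2\theta,\qquad\lim_{k\to\infty}\frac{\sqrt{t_k}+\rho^k+\rho^{3k(p-2)/p}}{E_k}=0 . \tag{6.1}$$

Define $\psi_n^\pm=P\varphi_n^\pm$ by deleting from (4.6) all terms with $j>2n$ and the profile in the fuse $F_n^\mp$. These functions are smooth and converge to $\psi_*$ in $H^1$. In the next two lemmas, $(u,\psi)$ solves (S$^\tau$) with $\psi_0=\psi_n^\pm$ and $\tau\le\tau_n:=t_{2n}$, and we assume $n>k\ge k_1$.

### 6.1. The Released Energy

We have no detailed control of the cells that are much smaller than cell $k$. The following global estimate makes such control unnecessary.

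**Lemma 6.1.** *For $t\le T_*t_k$,*
$$\|\psi(t)-\psi_*\|^2\le CV_k,\qquad\int_\Omega a(t)W(u(t)-u_*)\le CE_k . \tag{6.2}$$

*Proof.* Constants $C'$ may depend on everything except $k,n,\tau$ and $t$. Let $X=\|\psi-\psi_*\|/\sqrt{V_k}$. Initially $X\le C$, since $\|\psi_0-\psi_*\|^2\le CV_n+C'\rho^{6n}$. With $|\cdot|_{\mathbb C}$ the norm induced by $\mathbb C$, set
$$\mathcal D=\int_\Omega b\,a_*^2W(u_*),\qquad\mathcal H=\int_\Omega a\Big|e(u)-\frac{a_*}ae(u_*)\Big|_{\mathbb C}^2 .$$
The equation for $u_*$ and the triangle inequality give
$$\begin{gathered}\int aW(u)-2(q(0),u)_Q+\int a_*W(u_*)=\mathcal H-\mathcal D,\\ \int aW(u-u_*)\le2\mathcal H+2\mathcal D .\end{gathered} \tag{6.3}$$
At $t=0$ we have $\mathcal H\le\mathcal D$, by minimality of $u_0$ and $\psi_0\le\psi_*$.

We insert (6.3) into (2.4). The load terms combine to $\sum_{l<i}(q_{l+1}-q_l,u_i-u_l)_Q\le C'\sqrt{t_k}$. The term $\|P-\psi\|^2$ does not decrease.

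For the gradient term, split $\psi_0=\psi'+\psi''$, where $\psi''$ collects the cells $j\ge k$. Then
$$\tfrac12\|\nabla\psi_0\|^2-\tfrac12\|\nabla\psi\|^2\le\|\Delta\psi'\|\,\|\psi-\psi_0\|+\tfrac12\|\nabla\psi''\|^2\le C'\rho^k(1+X).$$
The dissipation in (2.4) is at least $\|\psi-\psi_0\|^2/(T_*t_k)$. By (6.1), for large $k_1$ we arrive at
$$\mathcal H+E_kX^2\le C\mathcal D+CE_k(1+X). \tag{6.4}$$
It remains to show that $\mathcal D\le CE_k(1+X)$. We split the integral into three parts.

*Fuses of the cells $j\ge k_0$.* By (4.11) and (5.3), applied at $t=0$ with datum $\psi_*$, we have $W(u_*)\le CE_j/V_j$ on the support of the profiles. By (5.1), these fuses contribute at most
$$C\sum_jE_j\min\{1,\rho^{3(k-j)/2}X\}\le CE_k(1+X).$$
Here we used (6.1) and $\rho^{3/2}<\mu^2$.

*Bodies of the cells $j\ge k_0$.* By (4.11) and Lemma 5.1, their contribution is at most
$$C_{d,\delta}\,E_k(1+X)\sum_j\frac{E_j}{E_k}\min\{1,P^{-1}\rho^{3(k-j)/2}\}.$$
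By (6.1) and dominated convergence, the sum tends to zero as $P\to\infty$, uniformly in $k$ and $q$. For large $P$, this part is at most $E_k(1+X)$.

*The rest of $\operatorname{supp}\psi_*$.* This set stays away from the origin. On it, $e(u_*)\in L^p$ by interior regularity and by (R1), applied to $u_*$ times a cutoff function. By Hölder's inequality and (5.1), its contribution is at most
$$C'\|b\|_{L^{p/(p-2)}}\le C'\|\psi-\psi_*\|^{2(p-2)/p}\le C'\rho^{3k(p-2)/p}(1+X).$$
By (6.1), this is at most $E_k(1+X)$ for large $k_1$.

Now (6.4) gives $X\le C$ and $\mathcal H+\mathcal D\le CE_k$. With (6.3), the lemma follows. □

### 6.2. Reduction to the Chain

Let $\bar y_j=y_j(u)/y_k^*$, $\bar z_j=z_j(u)/y_k^*$ and $s_j^\pm=\langle\psi^2\rangle_{F_j^\pm}$.

**Lemma 6.2.** *In the time variable $t/t_k\in[0,T_*]$, the functions $z_j:=\bar z_{k+j}$, $|j|\le2$, take values in $[-2,2]$. For $|j|\le1$ they satisfy* (3.1) *with $|r_j|\le\ell^{-2}$ and*
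$$|\alpha_j-s_{k+j}^+|+|\beta_j-s_{k+j}^-|\le\tfrac12 .$$
*The initial values of $\alpha_j$ and $\beta_j$ are $M$, or $0$ for the deleted fuse.*

*Proof.* Let $|j-k|\le m$. By (5.1) and (6.2),
$$\int_{S\cap U}a(\rho^jx)^{-1}dx\le\delta/2+C_m/P .$$
So $a$ is stiff at level $j$. Furthermore, (6.2) gives $N_j(u-u_*)\le C\mu^{(k-j)/2}|y_k^*|$. Together with (4.8) and (4.11), this yields
$$N_j(u)\le C2^m|y_k^*|,\qquad|\bar z_j|\le C2^m,\qquad|\bar y_j-1|\le C\mu^{m/2}+o(1). \tag{6.5}$$
For the last bound, first apply the first estimate in (4.8) to $u-u_*$ at level $k-m$. Then move inwards by the second estimate in (4.8), applied to $u$.

Lemma 5.2 applies with $Y=y_k^*$ and $t^\circ=\theta^{k-j}t_k$. Indeed, $\nu\le C'\rho^k/E_k$, $\nu'$ and $\tau/t^\circ$ all tend to zero as $k_1\to\infty$. Hence, unless the fuse was deleted,
$$s_j^\pm(t)=M\exp\Big(-\frac{2\theta^{j-k}}{t_k}\int_0^t(\bar y_j\mp\bar z_j)^2\Big)+o(1). \tag{6.6}$$

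Now let $|j-k|<m$. For the three slabs $F_j^+,F_j^-,F_j^0$, define the normalized mean stresses
$$\sigma_j^\bullet=\frac{d\rho^j}{\Lambda^jy_k^*}\langle a\mathbb Ce(u):\mathbf E\rangle_{F_j^\bullet}.$$
Write $a=1+\psi^2$. The mean strain is a weakly continuous functional of $u$. It can therefore be computed from (4.7) at level $j-1$ and (4.1)–(4.3), where (4.2) shows that neighboring frames move almost together. The term with $\psi^2$ is given by (5.2), and it vanishes in the links. We obtain
$$\sigma_j^\pm=(1+s_j^\pm)(\bar y_j\mp\bar z_j)+o(1),\qquad\sigma_i^0=\bar z_i-\Lambda^{-1}\bar z_{i-1}+o(1)\quad(i=j,j+1).$$

Test the equilibrium equation with $\mathcal E\mathbf R$, where $Z_j$ translates by $\mathbf e_3$, its bars follow, and all other bodies are at rest. The strain of this field vanishes on $S$ and equals $\pm\mathbf E/d_F$ in the four slabs adjacent to $Z_j$. By the remark after (4.4), the remaining region contributes at most $C_m\sqrt{d|\log d|}$ after normalization. Thus
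$$-\sigma_j^++\sigma_j^-+\sigma_j^0-\rho\Lambda\sigma_{j+1}^0=o(1).$$
Since $\rho\Lambda=\mu/\Lambda$, this means
$$(s_j^++s_j^-+3+\rho)\bar z_j=(s_j^+-s_j^-)\bar y_j+\Lambda^{-1}(\bar z_{j-1}+\mu\bar z_{j+1})+o(1). \tag{6.7}$$

Let $\zeta_i=\max_{|j-k|\le i}|\bar z_j|$. For large $m$, (6.5) and (6.7) give $\zeta_i\le\frac54+\frac14\zeta_{i+1}$ for $i<m$. Hence $\zeta_2\le\frac53+C2^{-m}\le2$.

For $|j-k|\le1$, we can now replace $\bar y_j$ by $1$ in (6.6) and (6.7) at the cost of an error $C\mu^{m/2}+o(1)$. This is as small as required if $m$ is large. □

### 6.3. Proof of Theorem 2.4

Consider the datum $\psi_n^+$. We say that cell $j$ is *decided* if
$$s_j^+(t)\ge\ell^4\quad\text{and}\quad s_j^-(t)\le1\qquad\text{for some }t\le T_*t_j .$$
Cell $n$ is decided at $t=0$.

Suppose that cell $k+1$ is decided, where $k_1\le k<n$. By (6.1), $T_*t_{k+1}/t_k\le\ell^{-5}$. So Lemma 6.2 verifies all hypotheses of Lemma 3.1. It follows that cell $k$ is decided and that
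$$z_{k+1}(u(t_k))/y_k^*\ge\tfrac12 .$$
By downward induction, this holds for all $k_1\le k<n$.

System (3.1) is invariant under changing the signs of $z_j$ and $r_j$ and exchanging $\alpha_j$ with $\beta_j$. The same argument for $\psi_n^-$ therefore gives $z_{k+1}(u(t_k))/y_k^*\le-\frac12$. This proves (i), where $f_k\in L^2$ represents the functional $2z_{k+1}/y_k^*$.

For (ii), fix $k$ and $c\in[-1,1]$, and take $\tau=\tau_n$. By Proposition 2.3, the value $(f_k,u(t_k))$ is continuous along the segment of initial data from $\varphi_n^-$ to $\varphi_n^+$. By (i), it equals $c$ for some datum on this segment. These data are smooth and converge to $\varphi_*$ in $H^1$ as $n\to\infty$. A second application of Proposition 2.3 yields a weak solution with initial datum $\varphi_*$ and $(f_k,u(t_k))=c$. □
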